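# Shared Mirrors: The Exact Cost of Conservative Nulls for False Discovery Rate Control in High-Dimensional Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional mediation analysis tests many composite null hypotheses, each with a pair of p-values. The AMDP procedure of Ding and Zhu ranks the pairs by their local false discovery rate (FDR). Its guarantee assumes that null p-values are symmetric about 1/2 and that non-null p-values lie below 1/2. We determine how much of the oracle power survives if null p-values may be conservative, or if the alternatives are unrestricted. We consider independent mediators whose alternative densities are mixtures of products of nonincreasing densities vanishing at one. For every rejection region, we give a closed formula for the worst-case expected number of false discoveries. The formula bounds the asymptotic power of every procedure that controls the marginal FDR, or that controls the FDR with a stable number of discoveries. With conservative nulls, the bound is strictly below the oracle power whenever that power lies strictly between zero and one. The loss never exceeds that of halving the nominal level, and this factor of two is sharp. A procedure with finite-sample FDR control attains the bound at all but at most one level. In one example, the attainable power is arbitrarily close to one, while every valid threshold on the oracle local FDR has power arbitrarily close to zero.

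## 1 Introduction

A mediator is active when both the exposure-mediator link and the mediator-outcome link are present. The null hypothesis is therefore a union of three cases, $H_{00}$, $H_{01}$ and $H_{10}$. Methods such as JS-mixture [2] and DACT [10] gain power by estimating how the null mediators are divided among these cases.

Ding and Zhu [4] show that the local FDR gives the optimal rejection region in the four-group model. Their procedure, AMDP, estimates the number of false discoveries by reflecting the region about $1/2$. It adds the counts in the two single reflections and subtracts the count in the double reflection. They establish asymptotic FDR control under two assumptions. Assumption 1 makes null p-values symmetric about $1/2$. Assumption 2 places non-null p-values below $1/2$ in the limit. Liu and Lin [9] prove minimax properties of a related alternating estimator for cubical regions, with uniform nulls and stochastically small alternatives.

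Both assumptions are restrictive. In particular, one-sided tests have conservative null p-values when an effect points in the opposite direction. The joint mirror procedure of Deng, He and Zhang [3] allows conservative nulls and arbitrary alternatives, and it controls the FDR in finite samples. However, it omits the subtraction and so counts $H_{00}$ twice. To our knowledge, it has not been determined how much of this double counting is necessary.

For a single p-value, relaxing the assumptions costs nothing in the limit. If $f=\pi_0+\pi_1g$, with $g$ nonincreasing and vanishing at one, then every nondecreasing function below $f$ is at most $\pi_0$. This is the purity argument of Genovese and Wasserman [5]. For pairs of p-values, the argument fails because of the identity

$$
1+\mathbb I(x<s,\,y<t)=\mathbb I(x<s)+\mathbb I(y<t)+\mathbb I(x\ge s,\,y\ge t).\tag{1}
$$

The left side mixes a uniform null with an active mediator. The right side mixes two single-link nulls with a conservative double null. We show that, in the models considered here, this exchange accounts for the entire cost. Our contributions are as follows.

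- We compute the worst-case null mass of every rejection rule in the regular models of Definition 1 (Theorem 1). The upper bound uses a control region in which one observation serves both its row and its column.
- We derive the resulting limit on power (Theorem 2). We attain it, at all but at most one level, with finite-sample FDR control (Theorem 3).
- We construct examples in which the double counting is fully necessary, in which it is asymptotically unnecessary, and in which local FDR ranking loses almost all the attainable power (Section 3).

None of these results contradicts [4]. They describe how far its conclusions extend beyond its assumptions.

## 2 Main results

### 2.1 The four-group model

Let $p_j=(x_j,y_j)$, $j=1,\dots,J$, be the p-values of the two links. Except in Theorem 3(i), the labelled pairs are independent and identically distributed, with density

$$
f=f_0+\pi_{11}f_{11},\qquad f_0=\pi_{00}f_{00}+\pi_{01}f_{01}+\pi_{10}f_{10}.
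$$

The model is fixed as $J\to\infty$. We require error control over one of two classes, neither of which restricts $f_{11}$.

- **Class $\mathcal C$ (conservative nulls).** The densities $f_{00}$ and $f_{01}$ are nondecreasing in $x$, and $f_{00}$ and $f_{10}$ are nondecreasing in $y$.
- **Class $\mathcal U$ (uniform nulls).** The same conditions hold with "constant" in place of "nondecreasing".

A nondecreasing null density is a standard form of conservativeness [8]. We evaluate power in the following well-behaved models.

**Definition 1.** A model is *regular* if $\pi_{00},\pi_{11}>0$ and

$$
f_0=\pi_{00}+\pi_{10}g_1(x)+\pi_{01}g_2(y),\qquad \pi_{11}f_{11}(x,y)=\mu\{(s,t):s>x,\ t>y\}.
$$

Here $g_1,g_2$ are nonincreasing densities with $g_i(1-)=0$, and $\mu$ is a measure on $(0,1)^2$ with $\int st\,d\mu=\pi_{11}$.

Thus $f_{11}$ is a mixture of uniform densities on rectangles, as in [11]. Equivalently, it is a mixture of products of nonincreasing densities that vanish at one. One-sided Gaussian tests with random positive effects give regular models. Assumption 2 holds when $g_1,g_2$ vanish above $1/2$ and $\mu$ is carried by $(0,1/2]^2$.

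A *rule* is a Borel function $\varphi:[0,1]^2\to[0,1]$ that gives the probability of rejection. Write $\langle\varphi,h\rangle=\int\varphi h$. The oracle power is

$$
P_{\rm or}(\alpha)=\max\{\langle\varphi,f_{11}\rangle:\langle\varphi,f_0\rangle\le\alpha\langle\varphi,f\rangle\}.
$$

This is the problem that Theorem 1 of [4] solves by thresholding $\mathrm{fdr}=f_0/f$.

A *procedure* may use all $J$ pairs and additional randomness. Let $R$ and $V$ be its numbers of discoveries and false discoveries, and let $\mathrm{FDP}=V/(R\vee1)$. Its power is $E(R-V)/(J\pi_{11})$.

**Definition 2.** A procedure is *$\alpha$-valid* in a model if $\limsup_{J\to\infty}E(V-\alpha R)/J\le0$.

Since $V-\alpha R=R(\mathrm{FDP}-\alpha)$, each of the following conditions implies validity.

- The marginal FDR $EV/ER$, called the global FDR in [4], is at most $\alpha+o(1)$.
- $\mathbb P(\mathrm{FDP}>\alpha+\epsilon)\to0$ for every $\epsilon>0$.
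- The FDR is at most $\alpha+o(1)$, and the number of discoveries is *stable*, meaning that $(R-ER)/J\to0$ in probability.

### 2.2 The worst-case null mass

For $\mathcal M\in\{\mathcal C,\mathcal U\}$, define

$$
N_{\mathcal M}(\varphi)=\sup\{\langle\varphi,f_0'\rangle: f_0'\text{ is the null part of a model in }\mathcal M\text{ with density }f\}.
$$

All models in this supremum generate the same data. We first describe an explicit family of them.

Let $\mathcal V$ be the set of measures $\nu\le\mu$ with total mass $|\nu|\le\pi_{00}$. Integrating (1) against $\nu\in\mathcal V$ gives

$$
\begin{aligned}
f={}&\underbrace{\pi_{00}-|\nu|+\nu(s\le x,\,t\le y)}_{H_{00}}+\underbrace{\pi_{10}g_1(x)+\nu(s>x)}_{H_{10}}\\
&+\underbrace{\pi_{01}g_2(y)+\nu(t>y)}_{H_{01}}+\underbrace{(\mu-\nu)(s>x,\,t>y)}_{H_{11}}.
\end{aligned}\tag{2}
$$

We call this model the *$\mathcal C$-twin* given by $\nu$. Only its $H_{00}$ p-values are conservative, and it satisfies Assumption 2 whenever the regular model does. Assigning the term $\nu(s\le x,t\le y)$ to $H_{11}$ instead gives the *$\mathcal U$-twin*, which satisfies Assumption 1.

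For a rule $\varphi$, put $F(s,t)=\int_0^s\!\int_0^t\varphi(x,y)\,dy\,dx$ and $T=F(1,1)$. Let

$$
G(s,t)=\begin{cases}F(s,t),&\mathcal M=\mathcal C,\\ F(s,1)+F(1,t)-T,&\mathcal M=\mathcal U.\end{cases}
$$

**Theorem 1.** *In a regular model, every rule satisfies $N_{\mathcal M}(\varphi)=\langle\varphi,f_0\rangle+\Delta_{\mathcal M}(\varphi)$, where*

$$
\Delta_{\mathcal M}(\varphi)=\max_{\nu\in\mathcal V}\int G\,d\nu=\min_{m\ge0}\Big\{\pi_{00}m+\int(G-m)_+\,d\mu\Big\}.\tag{3}
$$

*The supremum defining $N_{\mathcal M}(\varphi)$ is attained by a twin.*

The equality of the last two expressions is the upper-tail formula of Rockafellar and Uryasev [12]. The substance of the theorem is that no other model with density $f$ is worse than the twins.

The cost depends on the shape of the region. If $\varphi=1$ on $[0,s]\times[0,t]$ and $\pi_{11}f_{11}(s,t)\ge\pi_{00}$, we may place all of $\nu$ above and to the right of $(s,t)$. This gives

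$$
\pi_{00}\,st\le\Delta_{\mathcal C}(\varphi)\le\pi_{00}T,\tag{4}
$$

where the upper bound holds for every rule. The cost thus lies between $\pi_{00}$ times the area of such an inscribed rectangle and $\pi_{00}$ times the area of the region.

### 2.3 The limit on power

Define

$$
P_{\mathcal M}(\alpha)=\max\{\langle\varphi,f_{11}\rangle:\langle\varphi,f_0\rangle+\Delta_{\mathcal M}(\varphi)\le\alpha\langle\varphi,f\rangle\}.\tag{5}
$$

**Theorem 2.** *Fix a regular model and $\alpha\in(0,1)$.*

*(i) If a procedure is $\alpha$-valid throughout $\mathcal M$, or merely in the $\mathcal M$-twins, then the upper limit of its power in the regular model is at most $P_{\mathcal M}(\alpha)$.*

*(ii) We have $P_{\rm or}(\alpha/2)\le P_{\mathcal C}(\alpha)\le P_{\mathcal U}(\alpha)\le P_{\rm or}(\alpha)$.*

*(iii) If $0<P_{\rm or}(\alpha)<1$, then $P_{\mathcal C}(\alpha)<P_{\rm or}(\alpha)$. If in addition $\mu$ has full support, then $P_{\mathcal U}(\alpha)<P_{\rm or}(\alpha)$.*

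Part (iii) applies to every regular model with nontrivial oracle power. Allowing conservative nulls therefore puts the oracle out of reach even when the actual nulls are uniform and Assumption 2 holds.

### 2.4 Attaining the limit

We call a bounded Borel function $\psi\ge0$ a *mirror* of $\varphi$ if

$$
\int_s^1(\psi-\varphi)(x,y)\,dx\ge0\ \text{ for all }y,\qquad \int_s^1(\psi-\varphi)(x,y)\,dy\ge0\ \text{ for all }x.\tag{6}
$$

For $\mathcal C$ we require (6) for every $s\in[0,1]$, and for $\mathcal U$ only for $s=0$. The joint mirror procedure uses one reflected copy of the region for each inequality. Condition (6) allows the two inequalities to share the same mass.

Let $J_0=\lceil J^{7/8}\rceil$ and $d=\lceil J^{1/8}\rceil$. The *shared mirror procedure* has three steps.

**Step 1.** Form the histogram density $\hat f$ of $p_1,\dots,p_{J_0}$ on the uniform $d\times d$ grid. Set

$$
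\hat w(x,y)=\hat f(x,y)-\hat f(1,y)-\hat f(x,1)+\hat f(1,1).
$$

**Step 2.** Among functions constant on the cells, choose $(\hat\varphi,\hat\psi)$ to maximize $\langle\varphi,\hat w\rangle$ subject to (6) and

$$
0\le\varphi\le1,\qquad 0\le\psi\le d,\qquad \langle\psi-\alpha\varphi,\hat f\rangle\le-1/d.
$$

This is a finite linear program. Break ties lexicographically, and set both functions to zero if the program is infeasible.

**Step 3.** Independently include each $j>J_0$ in a set $\hat S$ with probability $\hat\varphi(p_j)$. Reject all of $\hat S$ if

$$
d+\sum_{j>J_0}\hat\psi(p_j)\le\alpha|\hat S|,\tag{7}
$$

and reject nothing otherwise.

**Theorem 3.** *Let $\alpha\in(0,1)$.*

*(i) Suppose that, given the labels, the pairs are independent and each null pair has a density that is nondecreasing (for $\mathcal C$) or constant (for $\mathcal U$) in at least one coordinate. Then the shared mirror procedure has $\mathrm{FDR}\le\alpha$ for every $J$. It is also $\alpha$-valid throughout $\mathcal M$.*

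*(ii) In every regular model, its power converges to $P_{\mathcal M}(\alpha)$, provided that $\alpha$ differs from $\alpha_0=\inf\{N_{\mathcal M}(\varphi)/\langle\varphi,f\rangle:\langle\varphi,f\rangle>0\}$.*

Step 1 uses a subtraction like that of AMDP, but only to estimate power. Error control rests on (6) and (7). The procedure serves to show that Theorem 2 is sharp, and we have not tuned it for moderate $J$.

## 3 Comparison with existing methods

In this section, we compare (3) with the two existing mirror counts. Take a regular model satisfying Assumption 2 and a fixed region in $[0,1/2)^2$ with indicator $\varphi$. The expected counts per mediator are as follows.

| Method | Expected count |
|---|---|
| AMDP [4] | $\langle\varphi,f_0\rangle$ |
| Best mirror satisfying (6), as an infimum (Appendix A.1) | $\langle\varphi,f_0\rangle+\Delta_{\mathcal M}(\varphi)$ |
| Joint mirror [3] | $\langle\varphi,f_0\rangle+\pi_{00}T$ |

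We consider three scenarios in the class $\mathcal C$. Each has $\pi_{01}=\pi_{10}=0$, so that $f_0=\pi_{00}$. The first two satisfy Assumptions 1 and 2.

**Scenario 1: The factor of two is necessary.** Let $\alpha\le1/2$, $c=1/\alpha-1$ and $0<\tau<1/2$. Take

$$
f=\pi_{00}\{1+c\,\mathbb I(x<\tau,\,y<\tau)\}.
$$

The local FDR equals $\alpha$ on the square, so $P_{\rm or}(\alpha)=1$.

Now take the twin with $\nu=\pi_{00}\delta_{(\tau,\tau)}$. Its local FDR is $2\alpha$ on the square and one elsewhere. Conditioning on the data shows that, for every $J$ and every procedure,

$$
\mathrm{FDR}\ge2\alpha\,\mathbb P(R>0)\quad\text{in the twin}.
$$

No stability condition is needed here. Any procedure that makes a discovery with probability tending to one has limiting FDR at least $2\alpha$ in the twin. Moreover, $P_{\mathcal C}(\alpha')=0$ for all $\alpha'<2\alpha$, so the factor in Theorem 2(ii) cannot be reduced.

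The departure from Assumption 1 can be arbitrarily small. Every null p-value in the twin is uniform on $[0,1]$ or on $[\tau,1]$, and so is within total variation distance $\tau$ of uniform.

**Scenario 2: Local FDR ranking fails.** Let $\alpha\le1/2$, $0<\eta<1/8$ and $c=(3/2-\eta)/\alpha-1>1$. For small $\rho>0$, put

$$
B_0=[0,\rho)^2,\qquad B_1=[0,\tfrac14)\times[0,2\rho^2),\qquad B_2=[0,2\rho^2)\times[0,\tfrac14),
$$

$$
f=\pi_{00}\{1+(c+\rho)\mathbb I_{B_0}+c\,\mathbb I_{B_1}+c\,\mathbb I_{B_2}\}.
$$

The rectangles have areas $\rho^2$, $\rho^2/2$ and $\rho^2/2$, and their overlaps have area $O(\rho^3)$. Write $u_i=\rho^{-2}\int_{B_i}\varphi$ and $u=u_0+u_1+u_2$. Let $z$ be $\rho^{-2}$ times the integral of $\varphi$ outside the rectangles.

The power is $u/2+O(\rho)$. The measure $\mu$ has three atoms, each of mass greater than $\pi_{00}$, so (3) gives $\Delta_{\mathcal C}=\pi_{00}\rho^2\max_iu_i$. The constraint in (5) becomes

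$$
\max_iu_i-(\tfrac12-\eta)u+(1-\alpha)z+O(\rho)\le0,\tag{8}
$$

with an error term that is uniform in $\varphi$.

Take $\varphi=1$ on $B_1\cup B_2$, $\varphi=1-4\eta$ on the rest of $B_0$, and $\varphi=0$ elsewhere. The left side of (8) is $-4\eta^2+O(\rho)$. Hence, for small $\rho$, we have $\alpha>\alpha_0$ and $P_{\mathcal C}(\alpha)\ge1-2\eta-O(\rho)$.

In contrast, the local FDR is strictly smaller inside $B_0$ than outside it. A rule that thresholds it, with any treatment of ties, falls into one of two cases.

- If $\varphi=1$ on $B_0$, the left side of (8) is at least $2\eta-O(\rho)>0$, so the rule is not valid.
- If $\varphi=0$ outside $B_0$, then $u=u_0+O(\rho)$, and (8) forces $u=O(\rho)$.

Every valid local FDR threshold therefore has power $O(\rho)$. The same is true of every fixed region whose expected joint mirror count is at most $\alpha\langle\varphi,f\rangle$. Indeed, that criterion replaces $\max_iu_i$ by $u+z+O(\rho)$ in (8). By Theorem 3, the shared mirror procedure has limiting power at least $1-2\eta-O(\rho)$.

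The reason is that the twin has a single budget $\pi_{00}$ to spend. It cannot spend that budget on all three rectangles at once, so spreading the rejections is worth more than a slightly smaller local FDR.

**Scenario 3: Double counting is almost unnecessary.** Let the p-values come from independent one-sided tests with statistics $Z_1,Z_2$. These are $N(0,1)$ under $H_{00}$ and $N(\theta,1)$ under $H_{11}$. The oracle regions are $\{Z_1+Z_2\ge b\}$.

Consider a sequence of such models and regions with $\theta,b\to\infty$, and with the local FDR on the boundary bounded away from zero. We show in Appendix A.4 that

$$
\Delta_{\mathcal C}(\varphi)/\langle\varphi,f_0\rangle\to0.\tag{9}
$$

By (4), the same ratio equals one for any square whose outer corner has local FDR at most $1/2$. Thus the square regions of JS-mixture then incur the full factor of two, while these oracle regions incur a vanishing relative cost.

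## 4 Discussions on the assumptions and longer chains

### 4.1 Discussion on the assumptions

The lower bound is nonparametric. The twins of a Gaussian model need not be Gaussian, so a procedure that relies on a parametric family can escape it.

Theorem 2 does not cover FDR procedures with an unstable number of discoveries. Optimal FDR and optimal marginal FDR procedures already differ in the two-group model [7]. Also, the joint mirror procedure is valid under a weaker null condition than that of $\mathcal C$, and our gain uses the monotonicity of the null densities.

If a nonincreasing alternative density does not vanish at one, its constant part can be moved to the null groups. This leaves $f$ unchanged, so Theorem 1 still computes $N_{\mathcal M}$.

### 4.2 Discussion on longer chains

With $K$ links, Scenario 1 holds with the factor $K$ for $\alpha\le1/K$. The twin comes from the identity

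$$
1+(K-1)\mathbb I(\text{all }p^{(l)}<\tau)=\sum_{k=1}^K\mathbb I(p^{(l)}<\tau\text{ for all }l\ne k)+\mathbb I(\text{at least two }p^{(l)}\ge\tau),
$$

in which each term on the right is nondecreasing in some coordinate.

We do not have an analogue of (3) for $K\ge3$. We can, however, solve one case exactly. It concerns the null proportion, which [4] estimates by the method of [13]. Call a function *uniform-null* if it is a sum of nonnegative integrable functions, each of which ignores at least one coordinate.

**Proposition 1.** *Let $K\ge2$ and $f=f_0+\pi_1\prod_{k=1}^K2(1-p^{(k)})$ be a density. Suppose that $f_0-\pi_0$ is uniform-null for a constant $\pi_0\ge2^K\pi_1$. Then*

$$
\min\Big\{1-\int n:\ n\le f,\ n\text{ uniform-null}\Big\}=\frac{\pi_1}{2^K-1}.
$$

Without a restriction on the alternatives, the data can therefore certify only a fraction $1/(2^K-1)$ of these active mediators. For $K=3$, the underlying transport problem was solved by Gladkov, Kolesnikov and Zimin [6], whose optimal measure lives on the Sierpiński tetrahedron. Our proof applies their self-similarity idea for every $K$.

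# Appendix

## A Proofs

### A.1 Proof of Theorem 1

We first show that mirrors bound the null mass, and then construct a nearly optimal mirror.

**Lemma 1.** *Let $\psi$ be a mirror of $\varphi$. Let $n\ge0$ be integrable, and nondecreasing (for $\mathcal C$) or constant (for $\mathcal U$) in one coordinate. Then $\langle\varphi,n\rangle\le\langle\psi,n\rangle$. Consequently, $N_{\mathcal M}(\varphi)\le\langle\psi,f\rangle$.*

*Proof of Lemma 1.* By symmetry, suppose the coordinate is $x$. Write $n=\int_0^\infty\mathbb I(n>\lambda)\,d\lambda$. Each nonempty section $\{x:n(x,y)>\lambda\}$ is an interval with right endpoint one. For $\mathcal U$ it is the whole interval. Apply (6) and integrate over $y$ and $\lambda$. Summing over the three null groups of any model in $\mathcal M$ with density $f$ gives $\langle\varphi,f_0'\rangle\le\langle\psi,f_0'\rangle\le\langle\psi,f\rangle$. □

**Lemma 2.** *In a regular model, for every rule $\varphi$ and every $m\ge0$,*

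$$
\inf_{\psi\text{ a mirror of }\varphi}\langle\psi,f\rangle\le\langle\varphi,f_0\rangle+\pi_{00}m+\int(G-m)_+\,d\mu.
$$

*Proof of Lemma 2.* Let $r(y)=\int_0^1\varphi\,dx$ and $q(x)=\int_0^1\varphi\,dy$. We use the following versions of the derivatives of $G$.

- For $\mathcal C$: $G_x=\int_0^y\varphi(x,v)\,dv$, $G_y=\int_0^x\varphi(u,y)\,du$ and $G_{xy}=\varphi$.
- For $\mathcal U$: $G_x=q(x)$, $G_y=r(y)$ and $G_{xy}=0$.

All of them take values in $[0,1]$. In both cases, $G\le0$ on the two axes, $G(1,y)=F(1,y)$ and $G(x,1)=F(x,1)$.

Fix $\eta>0$. Choose a smooth convex function $\Gamma$ with $\Gamma=0$ on $(-\infty,m]$ and $\Gamma'=1$ on $[m+\eta,\infty)$. Then

$$
0\le\Gamma'\le1,\qquad u-m-\eta\le\Gamma(u)\le(u-m)_+.\tag{A.1}
$$

Define the bounded nonnegative function

$$
\psi_0=\Gamma''(G)G_xG_y+\Gamma'(G)G_{xy}.
$$

For fixed $y$, the function $x\mapsto\Gamma'(G)G_y$ is Lipschitz, vanishes at zero, and has derivative $\psi_0$ almost everywhere. Integrating in $x$, and then in $y$, gives

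$$
\int_0^s\psi_0(x,y)\,dx=\Gamma'(G(s,y))\,G_y(s,y),\qquad \int_0^s\!\!\int_0^t\psi_0\,dy\,dx=\Gamma(G(s,t)).\tag{A.2}
$$

The symmetric identity holds for columns. The amounts by which the rows and columns of $\psi_0$ fall short of those of $\varphi$ are therefore

$$
\bar r(y)=\{1-\Gamma'(F(1,y))\}\,r(y),\qquad \bar q(x)=\{1-\Gamma'(F(x,1))\}\,q(x).
$$

Both lie in $[0,1]$, and both integrate to $T-\Gamma(T)$. For $0<\epsilon<1$, set

$$
\psi_\epsilon=\psi_0+\frac{\bar r(y)}{\epsilon}\,\mathbb I(x>1-\epsilon)+\frac{\bar q(x)}{\epsilon}\,\mathbb I(y>1-\epsilon)+\mathbb I(x\vee y>1-\epsilon).
$$

We verify the first inequality in (6); the second is symmetric.

**Case 1: $s\le1-\epsilon$.** By (A.2),

$$
\int_s^1\psi_\epsilon\,dx\ge r(y)-\Gamma'(G(s,y))\,G_y(s,y).
$$

At $s=0$ the right side equals $r(y)$, which is all that $\mathcal U$ requires. For $\mathcal C$, it is at least $r(y)-\int_0^s\varphi\,dx=\int_s^1\varphi\,dx$.

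**Case 2: $s>1-\epsilon$.** Here $\psi_\epsilon\ge1\ge\varphi$ on the range of integration.

Thus $\psi_\epsilon$ is a mirror, and it remains to compute its cost. By (A.2) and Fubini's theorem,

$$
\langle\psi_0,f\rangle=\pi_{00}\Gamma(T)+\pi_{01}\!\int(r-\bar r)g_2+\pi_{10}\!\int(q-\bar q)g_1+\int\Gamma(G)\,d\mu.
$$

Since $\int st\,d\mu<\infty$, dominated convergence gives

$$
\frac{\pi_{11}}{\epsilon}\int_{1-\epsilon}^1\!\int_0^1f_{11}\,dy\,dx\le\int_{s>1-\epsilon}t\,d\mu\to0\quad\text{as }\epsilon\to0.\tag{A.3}
$$

Together with $g_1(1-)=0$, this shows that the cost of the second term of $\psi_\epsilon$ tends to $\int\bar r\,(\pi_{00}+\pi_{01}g_2)$. Likewise, the cost of the third tends to $\int\bar q\,(\pi_{00}+\pi_{10}g_1)$. The cost of the fourth tends to zero. Adding these terms,

$$
\lim_{\epsilon\to0}\langle\psi_\epsilon,f\rangle=\langle\varphi,f_0\rangle+\pi_{00}\{T-\Gamma(T)\}+\int\Gamma(G)\,d\mu.
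$$

Apply (A.1) and let $\eta\to0$. □

*Proof of Theorem 1.* By (1) and (2), the null part of the $\mathcal C$-twin is $f_0+\nu(s>x,t>y)$. The null part of the $\mathcal U$-twin is $f_0+\nu(s>x)+\nu(t>y)-|\nu|$. In either case, its integral against $\varphi$ is $\langle\varphi,f_0\rangle+\int G\,d\nu$. With Lemmas 1 and 2, we obtain for all $\nu\in\mathcal V$ and $m\ge0$

$$
\langle\varphi,f_0\rangle+\int G\,d\nu\le N_{\mathcal M}(\varphi)\le\inf_\psi\langle\psi,f\rangle\le\langle\varphi,f_0\rangle+\pi_{00}m+\int(G-m)_+\,d\mu.\tag{A.4}
$$

It suffices to find $\nu$ and $m$ for which the two ends agree. Note that $G\le F\le st$. Hence $G_+$ is $\mu$-integrable, and $\mu(G>m)<\infty$ for $m>0$.

**Case 1: $\mu(G>0)\le\pi_{00}$.** Take $m=0$, and let $\nu$ be the restriction of $\mu$ to $\{G>0\}$.

**Case 2: $\mu(G>0)>\pi_{00}$.** Let $m=\inf\{a>0:\mu(G>a)\le\pi_{00}\}$. Then $m>0$ and $\mu(G>m)\le\pi_{00}\le\mu(G\ge m)$. Let $\nu$ equal $\mu$ on $\{G>m\}$, and add the fraction of $\mu$ on $\{G=m\}$ that makes $|\nu|=\pi_{00}$.

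In both cases, $\int G\,d\nu=\pi_{00}m+\int(G-m)_+\,d\mu$, so equality holds throughout (A.4). □

### A.2 Proof of Theorem 2

The set of rules is weak-* compact and metrizable in $L^\infty$. The functional $N_{\mathcal M}$ is a supremum of weak-* continuous linear functionals, so it is convex and lower semicontinuous. Hence the maxima defining $P_{\mathcal M}$ and $P_{\rm or}$ are attained.

**Part (i).** Define

$$
\varphi_J(p)=J^{-1}\sum_{j=1}^J\mathbb P(j\text{ is rejected}\mid p_j=p).
$$

This rule depends on the model only through $f$. Given $p_j$, the label of $j$ is independent of the other data and of the additional randomness. Thus, in any model with density $f$ and null part $f_0'$,

$$
EV/J=\langle\varphi_J,f_0'\rangle,\qquad ER/J=\langle\varphi_J,f\rangle.
$$

The power in the regular model is $\langle\varphi_J,f_{11}\rangle$.

Pass to a subsequence along which the power tends to its upper limit and $\varphi_J$ converges weak-* to a rule $\varphi$. Validity gives $\langle\varphi,f_0'\rangle\le\alpha\langle\varphi,f\rangle$ in every twin. Choosing the twin that attains $N_{\mathcal M}(\varphi)$ shows that $\varphi$ is feasible in (5).

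**Part (ii).** Since $\mathcal U\subset\mathcal C$, we have

$$
0\le\Delta_{\mathcal U}\le\Delta_{\mathcal C}\le\pi_{00}T\le\langle\varphi,f_0\rangle.
$$

The four feasible sets are therefore nested in the stated order.

**Part (iii).** Suppose that $P_{\mathcal M}(\alpha)=P_{\rm or}(\alpha)\in(0,1)$, and let $\varphi$ attain (5). We first check that $\mu(G>0)>0$. For $\mathcal C$, this follows from $\int G\,d\mu=\pi_{11}\langle\varphi,f_{11}\rangle>0$. For $\mathcal U$, it follows from the continuity of $G$, the inequality $G(1,1)=T>0$, and the full support of $\mu$.

Hence $\Delta_{\mathcal M}(\varphi)>0$, and so $\langle\varphi,f_0\rangle<\alpha\langle\varphi,f\rangle$. For small $\eta>0$, the rule $(1-\eta)\varphi+\eta$ still satisfies the oracle constraint and has strictly greater power. This is a contradiction. □

### A.3 Proof of Theorem 3

**Part (i).** We use the standard leave-one-out argument for adaptive procedures [1]. Condition on the labels and on the first $J_0$ pairs. All sums below are over indices greater than $J_0$. Write $\psi_j=\hat\psi(p_j)\in[0,d]$. By (7),

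$$
\mathrm{FDP}\le\alpha\sum_{j\text{ null}}\frac{\mathbb I(j\in\hat S)}{d+\sum_{i\ne j}\psi_i}.
$$

Each numerator is independent of its denominator. By Lemma 1, its expectation is at most $E\psi_j$. Therefore,

$$
E(\mathrm{FDP})\le\alpha\,E\sum_{j}\frac{\psi_j}{d+\sum_{i\ne j}\psi_i}\le\alpha,
$$

because each denominator is positive and at least $\sum_i\psi_i$.

Condition (7) also gives

$$
V-\alpha R\le\Big[\sum_{j\text{ null}}\{\mathbb I(j\in\hat S)-\psi_j\}\Big]_+.
$$

The summands are conditionally independent, with nonpositive means and variances at most $d^2$. Hence $E(V-\alpha R)\le d\sqrt J=o(J)$, which proves validity.

**Part (ii).** If $\alpha<\alpha_0$, then $P_{\mathcal M}(\alpha)=0$ and Theorem 2(i) gives the claim. Assume from now on that $\alpha>\alpha_0$.

For an integrable $h$, let $h_d$ denote its cellwise average, so that $h_d\to h$ in $L^1$. Put $e_J=\|\hat f-f_d\|_1$. The Cauchy–Schwarz inequality over the $d^2$ cells gives $Ee_J\le d/\sqrt{J_0}$. Hence

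$$
d^2e_J\to0\quad\text{in probability}.\tag{A.5}
$$

The linear map in Step 1 has $L^1$ operator norm at most $(1+d)^2$ on step functions. It annihilates $(f_0)_d$, which is a function of $x$ plus a function of $y$. It changes $(\pi_{11}f_{11})_d$ by $o(1)$ in $L^1$. This follows from (A.3), its symmetric version, and $\mu((1-1/d,1)^2)\to0$. Together with (A.5), we obtain

$$
\|\hat w-\pi_{11}f_{11}\|_1\to0\quad\text{in probability}.\tag{A.6}
$$

Fix $\eta\in(0,1)$. Since $\alpha>\alpha_0$, some rule satisfies the constraint in (5) strictly. Mix it, with weight $\eta$, with a maximizer of (5). By convexity, the mixture $\varphi$ is strictly feasible and has $\langle\varphi,f_{11}\rangle\ge P_{\mathcal M}(\alpha)-\eta$. Since equality holds in (A.4) for the optimal $\nu$ and $m$, this rule has a mirror $\psi$ with $\langle\psi-\alpha\varphi,f\rangle<0$.

The pair $(\varphi_d,\psi_d)$ also satisfies (6). At grid values of $s$, this follows by averaging across a row or column of cells. Between grid values, the integrals are linear in $s$. Moreover, $\psi_d\le d$ for large $J$, and

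$$
\langle\psi_d-\alpha\varphi_d,\hat f\rangle\to\langle\psi-\alpha\varphi,f\rangle<0\quad\text{in probability}.
$$

The pair is therefore feasible in Step 2 with probability tending to one. By (A.6),

$$
\langle\hat\varphi,f_{11}\rangle\ge P_{\mathcal M}(\alpha)-\eta-o_p(1).
$$

Finally, we show that (7) holds with probability tending to one. By (A.5), with probability tending to one,

$$
\langle\hat\psi-\alpha\hat\varphi,f\rangle\le-1/d+de_J\le-1/(2d).
$$

Condition on a pilot sample $p_1,\dots,p_{J_0}$ with this property. The left side of (7) minus its right side has mean at most $d-(J-J_0)/(2d)$ and variance at most $Jd^2$. By Chebyshev's inequality, (7) fails with probability $O(d^4/J)=o(1)$.

Since $J_0/J\to0$, the lower limit of the power is at least $P_{\mathcal M}(\alpha)-\eta$. Let $\eta\to0$, and use Theorem 2(i) for the upper limit. □

### A.4 Proof of (9)

Represent a point $(s,t)$ by its two z-scores $(b/2+u,\ b/2+v)$. Since $f_{11}=\exp\{\theta(z_1+z_2)-\theta^2\}$, the measure $\mu$ has density

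$$
\pi_{11}e^{\theta b-\theta^2}\theta^2e^{\theta(u+v)}\le C\pi_{00}\theta^2e^{\theta(u+v)}
$$

in these coordinates. The constant $C$ exists because the local FDR on the boundary is bounded away from zero.

Under $H_{00}$, condition on $Z_1+Z_2\ge b$. We can write $(Z_1-b/2,\,Z_2-b/2)=(D+W,\,D-W)$, where $W\sim N(0,1/2)$ and $D\to0$ in probability. Then

$$
F(s,t)/T=\mathbb P(u-D<W<D-v).
$$

For $M>\delta>0$, let $A=\{u+v<-\delta,\ u\le M,\ v\le M\}$. The density of $W$ is less than one, so outside $A$,

$$
F/T\le\mathbb P(D>\delta)+3\delta+\mathbb P(|W|>M-\delta).
$$

Given $\epsilon>0$, fix $\delta$ and $M$ so that this bound is at most $\epsilon$ for large $b$. We also have

$$
\mu(A)\le C\pi_{00}\theta^2\int_\delta^\infty(2M+a)e^{-\theta a}\,da=o(\pi_{00}).
$$

Taking $m=\epsilon T$ in (3) gives $\Delta_{\mathcal C}\le\pi_{00}T\{\epsilon+o(1)\}$. Since $\langle\varphi,f_0\rangle=\pi_{00}T$, this proves (9). □

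### A.5 Proof of Proposition 1

Put $u_k=1-2p^{(k)}$, and integrate with respect to the uniform probability measure on $[-1,1]^K$. The alternative density is $f_1=\prod_k(1+u_k)$. Apply the map $\Lambda(u)=2|u|-1$ coordinatewise; it preserves the uniform measure. Define

$$
Q(u)=\prod_k(1+u_k)-\prod_ku_k,\qquad \Pi_i=\prod_k(\Lambda^iu)_k.
$$

The function $Q$ has mean one. It is a sum of $2^K-1$ monomials, each bounded by one and each ignoring a coordinate. We have

$$
f_1=Q(u)+\Pi_0,\qquad |\Pi_i|=2^{-K}\{Q(\Lambda^{i+1}u)+\Pi_{i+1}\}.\tag{A.7}
$$

Using $\Pi_0\ge-|\Pi_0|$ and $\Pi_i\le|\Pi_i|$ for $i\ge1$, iteration of (A.7) gives

$$
f_1\ge H:=Q(u)-\sum_{i\ge1}2^{-Ki}Q(\Lambda^iu),\qquad \int H=1-\frac1{2^K-1}.
$$

The function $H$ is a sum of terms that each ignore a coordinate, and their sup norms add up to at most $2^K$. We can therefore distribute the constant $\pi_0\ge2^K\pi_1$ among the terms of $\pi_1H$ to make each nonnegative. Thus $n=f_0+\pi_1H\le f$ is uniform-null, and $1-\int n=\pi_1/(2^K-1)$.

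For the converse, let $\gamma_L$ be the uniform measure conditioned on $\Pi_0<0$ and $\Pi_1,\dots,\Pi_{L-1}>0$. Under the uniform measure, the signs of the coordinates of $u,\Lambda u,\Lambda^2u,\dots$ are independent and fair. Given any $K-1$ coordinates, the conditioning event thus has probability $2^{-L}$. Hence $\gamma_L$ has a bounded density, and all its $(K-1)$-dimensional marginals are uniform.

On the conditioning event, (A.7) gives

$$
f_1=Q(u)-\sum_{i=1}^L2^{-Ki}Q(\Lambda^iu)-2^{-KL}\Pi_L.
$$

Every uniform-null $n\le f$ therefore satisfies

$$
\int n=\int n\,d\gamma_L\le\int f\,d\gamma_L\le1-\pi_1\sum_{i=1}^L2^{-Ki}+\pi_12^{-KL}.
$$

Letting $L\to\infty$ completes the proof. □
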